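# K-Security by Component Embedding: A Short Proof of the K-Isomorphism Theorems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng, Fu and Liu showed that a $k$-isomorphic graph is $k$-secure, that the converse holds for graphs with at most $k$ components, and that minimum-cost $k$-secure publication is NP-hard. We derive all three theorems from one elementary criterion: a graph is $k$-secure if and only if each of its components embeds in at least $k$ of its components. We use the probability model behind their proofs, in which two targets are drawn independently and uniformly from their matching vertices and count as linked when they fall in the same component. The criterion needs only an injection and the Cauchy–Schwarz inequality. The hardness proof needs no edge counting and works for every fixed $k\ge2$.

## Categories and Subject Descriptors

G.2.2 [**Discrete Mathematics**]: Graph Theory

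## General Terms

Security, Theory

## Keywords

network publication, $k$-security, $k$-isomorphism, link disclosure, NP-hardness

## 1. INTRODUCTION

A social network can betray its members even after their names are erased, because the connections around a person may be enough to find that person again [1]. A publisher therefore needs to know which graphs are safe to release. The main result of Cheng, Fu and Liu [2] answers this question for graphs with at most $k$ components: such a graph is $k$-secure exactly when it is $k$-isomorphic. This paper gives a simpler proof of that result and of the accompanying hardness theorem.

### 1.1 Adversary Knowledge

For each target, the adversary holds a connected pattern with the target's position marked. It is called a *Neighborhood Attack Graph*, or NAG [2]. The knowledge may be partial, so a match in the published graph can have edges that the pattern lacks.

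*Example 1.* Let $H_0$ be the disjoint union of three triangles and a path on three vertices. A target known to lie on a triangle has nine candidate vertices. A target known to be the middle of a three-vertex path has ten, since every triangle contains such a path. □

### 1.2 Targets of Protection

Two kinds of information are protected in [2].

1. **NodeInfo:** which vertex, and hence which attached record, belongs to a target.
2. **LinkInfo:** whether a path joins two targets.

A graph is $k$-secure if the adversary can neither name a target's vertex nor assert a link with confidence above $1/k$.

### 1.3 Related Work

Hay et al. [3] measure re-identification risk through the set of candidates that match a structural query. Zou et al. [7] hide each vertex among its images under automorphisms. Mauw et al. [5] bound the probability of re-identification by moving the adversary's guesses along automorphisms. Our injection is a relative of these arguments, with embeddings in place of automorphisms. Nobari et al. [6] study a different guarantee, which protects short paths only.

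The closest work is [2] itself, and we know of no other proofs of its theorems. We keep two of its ideas: a whole component can serve as the NAG of both targets, and a clique discloses the links among its members. The lower bound on collision probability that we use is standard. As we recall it, the hardness proof for $k$-automorphism in [7] starts from subgraph isomorphism, which is a precedent for our use of CLIQUE.

### 1.4 Challenges and Contributions

In [2], soundness and necessity each have their own probability calculation. The necessity proof selects a largest component, discusses its automorphisms, excludes the case of a single copy, and then counts copies. The hardness proof uses both theorems and a corollary, and compares edge counts with a cost budget in a reduction from PARTITION INTO TRIANGLES.

The argument becomes simpler if we ask where a component *embeds*, rather than which components are isomorphic to it. Our contributions are as follows. (1) In the model of Definition 2, we characterize all $k$-secure graphs in two short paragraphs, with no extremal choice, automorphisms or case analysis. (2) Soundness, and necessity for graphs with at most $k$ components, follow at once. (3) For every fixed $k\ge2$, we show that it is NP-hard even to decide whether a graph needs any change, so the cost calculation disappears.

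Section 2 defines the problem, Section 3 proves the main result, and Section 4 examines other readings of the model. The only outside theorem used is the NP-completeness of CLIQUE.

## 2. PRELIMINARIES AND PROBLEM DEFINITION

Graphs are finite, simple and nonempty, and $k$ is a positive integer. An *embedding* of $g$ in $H$ is an injective map $V(g)\to V(H)$ that sends edges to edges. A composition of embeddings is an embedding, and the image of a connected graph lies in a single component.

*Definition* 1 (NAG AND CANDIDATES). *A NAG for a published graph $H$ is a pair $(g,x)$, where $g$ is a connected graph that embeds in $H$ and $x\in V(g)$. Its candidates are the images of $x$ under the embeddings of $g$ in $H$.*

*Definition* 2 (K-SECURITY). *A graph $H$ is $k$-secure if the following holds for any two NAGs, possibly identical. When $a$ and $b$ are drawn independently and uniformly from their respective candidate sets,*

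1. *(NodeInfo Security) $\Pr[a=v]\le 1/k$ for every vertex $v$;*
2. *(LinkInfo Security) $\Pr[a\text{ and }b\text{ lie in the same component}]\le 1/k$.*

The definition in [2] is verbal, and ours spells out the conventions used there. Their Figure 2 gives two targets identical NAGs, and their necessity proof takes its NAGs from the published graph. The proofs of their Theorems 2 and 3 treat candidates as equally likely, multiply the probabilities for the two targets, and count the targets as linked when they fall in the same piece.

*Definition* 3 (PROBLEM DEFINITION). *Given $G$ and $k$, the problem $k$-Secure-PPNP asks for a $k$-secure graph $H$ on $V(G)$ that minimizes $\big||E(H)|-|E(G)|\big|$ and, subject to that, the edit distance $|E(H)\triangle E(G)|$.*

THEOREM 1 (NP-HARDNESS). *For every fixed $k\ge2$, it is NP-hard to decide whether a graph is $k$-secure, and $k$-Secure-PPNP is NP-hard.*

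PROOF. The Appendix gives a reduction from CLIQUE, using Lemma 1 below. □

COROLLARY 1. *For every fixed $k\ge2$, the problem is also NP-hard when the cost is edit distance alone.*

PROOF. The reduction uses only the fact that $H=G$ is the unique graph on $V(G)$ of zero cost. □

## 3. K-ISOMORPHISM

*Definition* 4 (K-ISOMORPHISM). *A graph is $k$-isomorphic if it is the disjoint union of $k$ copies of one graph, which need not be connected.*

LEMMA 1 (EMBEDDING CRITERION). *A graph $H$ is $k$-secure if and only if every component of $H$ embeds in at least $k$ components of $H$, itself included.*

PROOF. Suppose the embedding condition holds. Let $S$ be the candidate set of a NAG, and let $C$ be a component. Since NAGs are connected and embeddings compose, an embedding of $C$ in a component $D$ maps $S\cap V(C)$ injectively into $S\cap V(D)$. There are at least $k$ such components $D$, so
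$$|S|\ \ge\ k\,|S\cap V(C)|.$$
Thus $a$ falls in any given component with probability at most $1/k$. Taking the component of $v$ gives NodeInfo security. Conditioning on $b$ and taking its component gives LinkInfo security.

Conversely, suppose $H$ is $k$-secure, and let a component $C$ embed in exactly $m$ components. Give both targets the NAG $(C,x)$, for any $x\in V(C)$. Each target falls in the $i$-th of these $m$ components with some probability $p_i$, where $\sum_i p_i=1$. LinkInfo security and the Cauchy–Schwarz inequality give
$$\frac1k\ \ge\ \sum_{i=1}^m p_i^2\ \ge\ \frac1m .$$
Hence $m\ge k$. □

THEOREM 2 (SOUNDNESS). *Every $k$-isomorphic graph is $k$-secure.*

PROOF. Each component recurs in all $k$ copies, so Lemma 1 applies. □

THEOREM 3 (NECESSITY). *Every $k$-secure graph with at most $k$ components is $k$-isomorphic.*

PROOF. By Lemma 1 there are exactly $k$ components, and each embeds in every other. They therefore have equal numbers of vertices and of edges, so these embeddings are isomorphisms. □

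COROLLARY 2. *In any $k$-secure graph, a component with the most edges is isomorphic to at least $k-1$ other components.*

PROOF. By Lemma 1 it embeds in $k-1$ others. Each embedding covers all edges of the receiving component, and hence all its vertices by connectedness. □

*Example 2.* The graph $H_0$ is 3-secure, because each of its four components embeds in all three triangles. It has 11 edges, so it is not 3-isomorphic. Thus Theorem 3 needs its bound on the number of components. □

## 4. ANALYSIS AND DISCUSSION

### 4.1 Comparison with the Original Proofs

Lemma 1 also covers two points that the proofs in [2] leave out. First, the soundness calculation there is carried out for one candidate per target in each copy. The injection handles any number of candidates.

Second, the necessity proof there assumes that a component with the most vertices matches only components isomorphic to it. The path in $H_0$ shows that this can fail. It also shows that Corollary 2 of [2], which is stated for any component with the most vertices, needs a tie-break by edges. Our proof of Theorem 3 selects no extremal component, so the issue does not arise.

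### 4.2 Other Readings of LinkInfo Security

Taken apart from its proofs, the wording of [2] allows two changes to condition 2, separately or together. Assume $k\ge2$.

- **Distinct targets:** condition the draw on $a\ne b$.
- **Exact length:** for each $p$, bound only the probability that a simple path with exactly $p$ edges joins $a$ and $b$.

*Theorem 2 holds under all these readings.* The first change discards only outcomes that Definition 2 counts as linked, and the second shrinks the event. Neither can raise the probability.

*Theorem 1 also holds under all of them*, as the end of the Appendix shows.

*The statement of Theorem 3 becomes false under either change, or both.* Take $H_0$ and $k=4$. Every NAG has at most three vertices, so its candidates include all nine triangle vertices. This gives NodeInfo security. Given $a$, the vertex $b$ is uniform on at least eight vertices, and at most two of them produce the modified linkage event. So $H_0$ would be 4-secure. It has four components and twelve vertices, but its 11 edges prevent it from being 4-isomorphic.

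Among these readings, Definition 2 is therefore the only one in which the necessity theorem is true, and adopting it loses no strength in the other two theorems.

## 5. CONCLUSIONS

In the model of Definition 2, a graph is $k$-secure exactly when each component embeds in at least $k$ components. If there are at most $k$ components, the embeddings go both ways and force $k$-isomorphism. If there are more, one component can hide inside others, and for $k\ge2$ it is NP-hard to tell whether it does.

## 7. APPENDIX

PROOF. (Theorem 1: NP-Hardness) The following problem, CLIQUE, is NP-complete [4].

INSTANCE: A graph $F$ and an integer $r$ with $3\le r\le |V(F)|$.

QUESTION: Does the complete graph $K_r$ embed in $F$?

Let $G$ be the disjoint union of $k$ copies of $F$ and one extra $K_r$. Each component of $F$ occurs $k$ times. The extra $K_r$ embeds in at least $k$ components if $F$ contains $K_r$, and only in itself otherwise. By Lemma 1, $G$ is $k$-secure if and only if $F$ contains $K_r$.

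As an instance of $k$-Secure-PPNP, $G$ is feasible, since the edgeless graph on $V(G)$ is $k$-secure. The only graph on $V(G)$ with both costs zero is $G$ itself. Hence an optimal output equals $G$ if and only if $F$ contains $K_r$. □

*Remark.* Adding isolated vertices changes neither case, so $|V(G)|$ can be made a multiple of $k$. The reduction also works under the readings of Section 4.2. If $F$ contains $K_r$, then $G$ stays secure, because those readings cannot raise the linkage probability. Otherwise, two targets with NAG $K_r$ are adjacent with probability at least $1-1/r>1/k$ under every reading.
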